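\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[round]{natbib}
\usepackage{amsmath,amssymb,amsthm,bm,algorithm,algpseudocode}
\newtheorem{theorem}{Theorem}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\theoremstyle{definition}
\newtheorem{assumption}{Assumption}
\newcommand{\tr}{\operatorname{Tr}}
\newcommand{\T}{\mathsf T}
\newcommand{\bi}{\bm i}
\newcommand{\e}{\mathrm e}
\newcommand{\cL}{\mathcal L}
\newcommand{\cR}{\mathcal R}
\newcommand{\Reg}{\widetilde{\mathfrak R}_T}
\renewcommand{\paragraph}[1]{\par\vspace{3pt}\noindent\textbf{#1}}

\title{Online Tensor Prediction at the Refutation Threshold:\\ Local Learning with Quadratic Lifts}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
\noindent When each prediction involves two of $n$ objects, polynomial-time online learners attain the optimal regret $O(\sqrt{nT})$ over $T$ rounds. When it involves $k\ge3$ objects, the best efficient guarantee we know of comes from flattening a tensor into a matrix and is $O(\sqrt{n^{\lceil k/2\rceil}T})$. Average-case hardness accounts for only $\sqrt{n^{k/2}T}$, which leaves a polynomial gap at every odd order. We close this gap. Our deterministic algorithm, Quadratic Hypentropy Prediction (QHP), has regret $O(\sqrt{n^{k/2}T\log n})$ for every fixed $k$, in polynomial time, when entries and losses are chosen by an adaptive adversary. The exponent $k/2$ is optimal under the noisy $k$-XOR assumption. More generally, $n^{O(\ell)}$ time per round gives regret $\widetilde O(\sqrt{\ell(n/\ell)^{k/2}T})$. The algorithm squares away one mode of the tensor and learns the remaining rank-one quadratic form over a nuclear-norm ball. The main step is to show that the variance of this lifted problem, \emph{measured at the comparator}, is self-bounding. We give a parameter-free implementation, and applications to online local learning, sparse halfspaces, and semirandom refutation.
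\end{abstract}

\section{Introduction}

Many prediction problems have a large hidden structure of which each question touches only a small part. A rating depends on one user and one item, and the outcome of a match depends on two teams. Finding the structure that best fits the data is typically NP-hard. Even so, \citet{hks} and \citet{chr14a} showed that an efficient online learner can predict almost as well as that structure, with nearly optimal regret.

These results are about pairs. \citet{chr14b} posed the open problem of how far the tractability of such local prediction extends. \citet{aclr} determined the dependence on the number of labels for pairs, under a planted dense subgraph assumption. To our knowledge, the dependence on the number of interacting objects has remained unresolved, already for triples such as (user, item, context). There, matrix methods need $n^2$ rounds before their guarantee is nontrivial, while hardness assumptions only require $n^{3/2}$. \citet{dls} met the same gap for halfspaces over $3$-sparse vectors and conjectured that $n^{3/2}$ is the truth. We therefore ask: \textbf{\textit{What regret can a polynomial-time learner guarantee when each prediction involves $k$ adversarially chosen objects?}}

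Our approach resembles an idea of \citet{dgj}, developed for routing queries to embedding models. They remove one factor, the item, from a three-way interaction and find that approximately a low-rank \emph{quadratic} form remains. They learn this form by hypentropy mirror descent over a nuclear-norm ball. The quadratically larger parameter space then costs only a logarithm, provided the gradients have small second moments. We also learn a quadratic form over a nuclear-norm ball, but for tensors, where bounding the second moments is the hard part. Our contributions are as follows.

\paragraph{Regret Rate (Section~\ref{sec:rate}).} For every fixed $k\ge3$, the optimal polynomial-time regret is $\sqrt{n^{k/2}T}$. The upper bound is unconditional and loses a factor $\sqrt{\log n}$. The lower bound rules out any smaller exponent of $n$, under the noisy $k$-XOR assumption, at every polynomial horizon $T\ge n^{k/2}$.

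\paragraph{Algorithm (Section~\ref{sec:alg}).} QHP attains this rate and interpolates between it and the statistically optimal $\sqrt{nT}$ as more time is allowed (Theorem~\ref{thm:main}). For even $k$ this is a direct combination of known tools. For odd $k$, the lifted gradients depend on the adversary's past moves. We write their variance at the comparator as a sum of squares of the same type as the one being bounded, and then solve the resulting closed system of inequalities.

\paragraph{Implementation and Applications (Section~\ref{sec:impl}).} QHP needs no bound on the comparator's norm. It solves online local learning of any fixed arity. It gives the sample complexity conjectured by \citet{dls} for halfspaces whose weights have polylogarithmic bit length. It also refutes semirandom $k$-XOR to accuracy $\varepsilon$ with a number of constraints proportional to $\varepsilon^{-2}$, where \citet{hkm} need $\varepsilon^{-4}$ for odd $k$.

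\subsection{Related Literature}

\paragraph{Online Matrix Prediction.} \citet{hks} used matrix multiplicative weights for max-cut, gambling and collaborative filtering. The log-determinant regularizer removes a logarithm from their bounds \citep{chr14a,aclr,mht}. These algorithms apply to tensors after flattening.

\paragraph{Refutation and Tensor Completion.} For uniformly random entries, about $n^{k/2}$ samples suffice for refutation and noisy completion \citep{cgl,aow,bm}. Removing a mode by Cauchy--Schwarz is standard in that literature. \citet{rrs} obtained the tradeoff with running time, and \citet{wem} introduced the Kikuchi matrices that we use. Semirandom refutation allows an arbitrary fixed set of entries with independent random signs \citep{agk,gkm,hkm}. This is the closest earlier work, and we borrow from it the separate treatment of frequently repeated sub-tuples. Refutation algorithms can be converted into batch learners \citep{kl}, and random playout gives online learners when the entries are known beforehand \citep{cs}. Neither conversion covers entries revealed in adversarial order.

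\paragraph{Spectral Online Learning.} Hypentropy is due to \citet{ghs}. The variance-corrected potential in Lemma~\ref{lem:spec} comes from matrix concentration \citep{tropp} and was made algorithmic by \citet{frs}. Regret bounds with the variance measured at the comparator appear in \citet{sl}. Recently, \citet{sakaue} used matrix weights on polynomial feature spaces for inverse optimization. Our reductions for constraints and unknown norms follow \citet{co}.

\section{Setup: Online Prediction with Low-Norm Tensors}\label{sec:setup}

\paragraph{Notations.} We write $[n]=\{1,\dots,n\}$, $\|\cdot\|$ for the Euclidean norm, $I$ for the identity matrix and $J$ for the all-ones matrix. An entry of an order-$k$ tensor is a tuple $\bi=(i_1,\dots,i_k)\in[n]^k$, whose positions are called \emph{modes}. The notation $\widetilde O$ hides logarithms. Constants are absolute unless $k$ is declared fixed.

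\subsection{Tensor Prediction and Local Learning}

Sign vectors $x=(x^{(1)},\dots,x^{(k)})\in(\{\pm1\}^n)^k$ define the rank-one tensor $\chi_x(\bi)=\prod_a x^{(a)}_{i_a}$. The atomic norm \citep{gpy} of a tensor $W$ is
\[
\|W\|_{\rm at}=\min\Big\{\sum_x|c_x| \;:\; W=\sum_x c_x\chi_x\Big\}.
\]
Its unit ball is the convex hull of the $\chi_x$. By multilinearity, a sum of $r$ rank-one tensors with factors in $[-1,1]^n$ has norm at most $r$.

In round $t$ of \emph{online tensor prediction}, the adversary reveals $\bi_t$, the learner predicts $y_t\in\mathbb R$, and the adversary reveals a convex $1$-Lipschitz loss $f_t$. The regret against $W$ is $\sum_t [f_t(y_t)-f_t(W(\bi_t))]$.

In \emph{online local learning} with $q$ labels, the learner answers $\bi_t$ with a distribution over $[q]^k$. The adversary then reveals a payoff $c_t\colon[q]^k\to[-1,1]$. The comparator is the best global labeling $z\colon[n]\to[q]$, which earns $c_t(z(i_{t,1}),\dots,z(i_{t,k}))$ in round $t$.

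\subsection{Linearized Regret}

Both problems reduce to the following game (Section~\ref{sec:impl}). The horizon $T$ is known, and in each round:
\begin{enumerate}
\item the adversary reveals $\bi_t\in[n]^k$;
\item the learner outputs $p_t\in[-1,1]$;
\item the adversary reveals a gain $g_t\in[-1,1]$.
\end{enumerate}
The adversary may use the entire history. The \emph{linearized regret} is
\[
\Reg=\max_x\sum_{t=1}^T g_t\big(\chi_x(\bi_t)-p_t\big).
\]

\section{Regret Rate: Tradeoff between Statistics and Computation}\label{sec:rate}

For an integer level $1\le\ell\le n/2$, define
\begin{equation}\label{eq:D}
\rho=\frac{\ell}{n},\qquad \lambda=\ell\log\frac{\e n}{\ell},\qquad D=\lambda\,\rho^{-k/2}.
\end{equation}
Note that $\lambda\ge\ell$ and $D\ge n$. Our target is regret $\sqrt{DT}$ in time $n^{O(k\ell)}$. Table~\ref{tab} compares this with the standard approaches.

\begin{table}[t]
\centering
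\caption{Comparison between Learners for Fixed Order $k\ge3$}\label{tab}
\renewcommand{\arraystretch}{1.35}
\begin{tabular}{|c|c|c|}\hline
\textbf{Learner} & \textbf{Regret} & \textbf{Computation}\\\hline
Exponential weights over all $x$ & $\sqrt{nT}$ & $2^{O(n)}$\\\hline
Flattening, then \citet{chr14a} & $\sqrt{n^{\lceil k/2\rceil}T}$ & polynomial\\\hline
\textbf{QHP, level $1$ (ours)} & $\sqrt{n^{k/2}T\log n}$ & polynomial\\\hline
\textbf{QHP, level $\ell$ (ours)} & $\sqrt{\ell(n/\ell)^{k/2}\,T\log(\e n/\ell)}$ & $(\e n/\ell)^{O(\ell)}$\\\hline
\end{tabular}
\end{table}

\paragraph{Flattening is Unbalanced.} An order-$k$ rank-one tensor is also a rank-one matrix, and matrix learners pay for the longer side. For odd $k$ that side has length at least $n^{(k+1)/2}$.

\paragraph{Batch Certificates Need the Entries in Advance.} Semirandom refutation decomposes and reweights the whole set of entries. It then uses the independence of the signs from that set. In our game, later entries are unknown and may depend on earlier gains.

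\paragraph{The Exponent $k/2$ is a Barrier.} The following assumption goes back to \citet{feige} and \citet{alek}. It is supported by sum-of-squares lower bounds \citep{kmow}.

\begin{assumption}[Noisy $k$-XOR]\label{ass}
Fix $k\ge3$ and $\delta\in(0,1)$. Draw $\lfloor n^{k/2-\delta}\rfloor$ samples $(\bi,\beta)$, where each $\bi$ is an independent uniform tuple of distinct indices. In the null case the labels $\beta$ are independent uniform signs. In the planted case $\beta=\prod_a z_{i_a}$ for a hidden uniform $z\in\{\pm1\}^n$, and each label is flipped independently with probability $1/4$. No polynomial-time algorithm distinguishes the two cases with error $o(1)$.
\end{assumption}

\begin{proposition}[Computational Lower Bound]\label{prop:lb}
Fix $k\ge3$, $\delta\in(0,1)$ and a polynomially bounded, efficiently computable horizon $T=T(n)\ge n^{k/2}$. Under Assumption~\ref{ass}, no randomized polynomial-time learner guarantees $\mathbb E[\Reg]\le\sqrt{n^{k/2-\delta}\,T}$ for all large $n$, even against oblivious adversaries. The same holds for local learning with two labels.
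\end{proposition}

The proof is a routine reduction from distinguishing to learning and is in Appendix~\ref{app:lb}. Our main contribution is the matching algorithm.

\section{Quadratic Hypentropy Prediction (QHP)}\label{sec:alg}

In this section predictions may be arbitrary reals; we clip them at the end. We assume $T\ge D$, since otherwise predicting $0$ has regret at most $T\le\sqrt{DT}$. Each subroutine runs on a subsequence of at most $T$ rounds, and its sums range over that subsequence. Every inequality holds for every realized sequence and for all $x$ at once. The proofs are in Appendix~\ref{app:main}.

\subsection{Nuclear-Norm Ball, Hypentropy, and Comparator Variance}

The conjugate of the spectral hypentropy is a multiple of $\tr\cosh Y$. On dilations $\bar A=\left(\begin{smallmatrix}0&A\\A^\T&0\end{smallmatrix}\right)$ it is thus a multiple of $\tr\exp Y$. We use $\Psi(Y)=\log\tr\exp Y$, where the logarithm takes the place of the projection onto the nuclear-norm ball, and we add a second-order correction.

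The routine $\textsc{Spec}(\eta)$ starts from $Y_0=0$. Given $A_t\in\mathbb R^{d_1\times d_2}$, it forms
\[
Y_t(g)=Y_{t-1}+\eta g\bar A_t-\frac{\eta^2}{2}\bar A_t^2
\qquad\text{and outputs}\qquad
s_t=\frac{\Psi(Y_t(1))-\Psi(Y_t(-1))}{2\eta}.
\]
After seeing $g_t$, it sets $Y_t=Y_t(g_t)$. We write $d=d_1+d_2$.

\begin{lemma}[Spectral Step]\label{lem:spec}
For all unit vectors $u\in\mathbb R^{d_1}$ and $v\in\mathbb R^{d_2}$,
\[
\sum_t g_t\big(u^\T A_tv-s_t\big)\le\frac{\log d}{\eta}+\frac\eta4\sum_t\big(\|A_tv\|^2+\|A_t^\T u\|^2\big).
\]
\end{lemma}

The lemma assumes no bound on $A_t$. Its variance term involves only the comparator $uv^\T$, so we will never need an operator norm.

\subsection{Kikuchi Lift and Even Orders}\label{sec:lift}

Consider one mode of size $n\ge2\ell$, and let $\sigma=(n-\ell+1)/n\in[1/2,1]$. For $i\in[n]$, let $K_i$ have rows indexed by the $\ell$-subsets of $[n]$, columns indexed by the $(\ell-1)$-subsets, and entries
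\[
K_i(S,S')=(\rho\sigma)^{-1/2}\,\mathbf 1[S=S'\cup\{i\}].
\]
For $z\in\{\pm1\}^n$, put $z_S=\prod_{j\in S}z_j$. Let $z^+$ and $z^-$ be the vectors $(z_S)_{|S|=\ell}$ and $(z_S)_{|S|=\ell-1}$, scaled to unit length. At level one, $K_i$ is $\sqrt n$ times the $i$-th basis vector, $z^+=z/\sqrt n$ and $z^-=1$.

\begin{lemma}[One Mode]\label{lem:mode}
We have $(z^+)^\T K_iz^-=z_i$. The Gram matrix of the vectors $(z_iK_iz^-)_{i\in[n]}$ has diagonal $\rho^{-1}$ and is $\preceq\rho^{-1}I+J$. The Gram matrix of $(z_iK_i^\T z^+)_{i\in[n]}$ has diagonal at most $2$ and is $\preceq I+J$.
\end{lemma}

Now split a set of modes into sides $\cL$ and $\cR$. The modes may have different sizes $n_a\ge2\ell$, each with its own matrices $K_i$. Define
\begin{equation}\label{eq:lift}
\begin{gathered}
A(\bi)=\bigotimes_{a\in\cL}K_{i_a}\otimes\bigotimes_{a\in\cR}K_{i_a}^\T,\\
u=\bigotimes_{a\in\cL}(x^{(a)})^+\otimes\bigotimes_{a\in\cR}(x^{(a)})^-,\qquad
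v=\bigotimes_{a\in\cL}(x^{(a)})^-\otimes\bigotimes_{a\in\cR}(x^{(a)})^+ ,
\end{gathered}
\end{equation}
where an empty product is $1$. Then $u$ and $v$ are unit vectors, and $u^\T A(\bi)v=\prod_{a\in\cL\cup\cR}x^{(a)}_{i_a}$.

\begin{lemma}[Balanced Learner]\label{lem:bal}
Let $V=\max\{2^{|\cR|}\prod_{a\in\cL}\frac{n_a}{\ell},\,2^{|\cL|}\prod_{a\in\cR}\frac{n_a}{\ell}\}$. Run $\textsc{Spec}$ on the matrices $A(\bi_t)$ with $\eta=\sqrt{2\log d/(VT)}$. Its outputs have linearized regret at most $\sqrt{2VT\log d}$, and $\log d\le1+\sum_a\ell\log(\e n_a/\ell)$.
\end{lemma}

For even $k$, two sides of $k/2$ modes give regret $2^{O(k)}\sqrt{DT}$.

\subsection{Quadratic Lift and Odd Orders}\label{sec:odd}

Let $k=2m+1$, $\cL=\{1,\dots,m\}$ and $\cR=\{m+1,\dots,2m\}$. We will square away mode $k$. For $Q\subseteq[2m]$, define quotas and weights
\[
b_\emptyset=\Big\lceil\frac Tn\Big\rceil,\qquad
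b_Q=\Big\lceil\frac T\ell\,\rho^{\min\{|Q|,\,2m-|Q|\}}\Big\rceil\ \ (Q\ne\emptyset),\qquad
\gamma_Q=\rho^{\max\{m-|Q|,\,0\}}.
\]

\paragraph{Heavy Rounds.} The \emph{$Q$-pattern} of round $t$ is the restriction of $\bi_t$ to $Q\cup\{k\}$. The round is \emph{heavy} if, for some $Q$ with $1\le|Q|\le m$, its $Q$-pattern has occurred in at least $b_Q$ earlier rounds. We assign it to the first such $Q$ in a fixed order.

At most $T/b_Q\le\ell\rho^{-|Q|}$ distinct $Q$-patterns occur in the rounds assigned to $Q$. We number them as they arrive and treat this number as a single merged mode of size $\lceil\ell\rho^{-|Q|}\rceil$. The \emph{heavy learner} for $Q$ is the learner of Lemma~\ref{lem:bal}. One side consists of the merged mode and $m-|Q|$ of the remaining modes. The other side consists of the other $m$.

\paragraph{Light Rounds and Fibers.} All other rounds are \emph{light}. We cut the light rounds with a given last coordinate into consecutive \emph{slices} of $b_\emptyset$ rounds; the last slice may be shorter. A \emph{$Q$-fiber} is a maximal set of rounds in one slice whose entries agree on $Q$. Thus the $\emptyset$-fibers are the slices.

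For a light round $t$, let $F_t^Q$ be its $Q$-fiber, and let $c_t^Q\ge1$ be its position in that fiber. Write $\chi_t=\chi_x(\bi_t)$ and define
\[
S_t(F)=\sum_{t'\in F,\ t'<t}g_{t'}\chi_{t'},\qquad S_t^Q=S_t(F_t^Q),\qquad
E_t^Q=\sum_{Q\subseteq P\subseteq[2m]}\gamma_P\sum_{P\text{-fibers }F\subseteq F_t^Q}S_t(F)^2 .
\]
We call $E_t^Q$ the \emph{energy} of the fiber. It depends on $x$ and is used only in the analysis.

\paragraph{Cross Terms are Rank-One Quadratic Forms.} Round $t$ changes the squared sum of $F_t^Q$ by $g_t^2+2g_t\chi_tS_t^Q$. To control the second term, let $A_t^Q$ be the lift \eqref{eq:lift} of $\bi_t$ with sides $\cL\setminus Q$ and $\cR\setminus Q$. Put
\[
B_t^Q=\sum_{t'\in F_t^Q,\ t'<t}g_{t'}A_{t'}^Q,\qquad G_t^Q=A_t^Q\otimes(B_t^Q)^\T .
\]
The learner knows $G_t^Q$ before it predicts. The routine $\textsc{Cross}(Q,\mu,\omega)$ runs $\textsc{Spec}(2^{1-m}\rho^{2m-|Q|}\mu)$ on the matrices $\omega_tG_t^Q$ over the light rounds. Here $\mu>0$, and the weights $\omega_t\in[0,1]$ are known before $g_t$.

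\begin{lemma}[Cross Terms]\label{lem:cross}
The outputs $s_t$ of $\textsc{Cross}(Q,\mu,\omega)$ satisfy
\[
\sum_t g_t\big(\omega_t\chi_tS_t^Q-s_t\big)\le\frac{2^mk\lambda}{\mu\,\rho^{2m-|Q|}}+\mu\sum_tE_t^Q .
\]
\end{lemma}

\paragraph{The Energy is Self-Bounding.} Lemma~\ref{lem:cross} bounds cross terms by energies. The energies in turn grow through cross terms. We close this loop with one more routine for each $P\subseteq[2m]$. Let $s_t^P$ be the output of $\textsc{Cross}(P,\mu_P,\omega^P)$, and set
\begin{equation}\label{eq:params}
\mu_P=\frac{1}{4^{m+1}\gamma_Pb_P},\qquad
\omega_t^P=4^{-m}\sum_{Q\subseteq P}\Big(1-\frac{c_t^Q}{b_Q}\Big),\qquad
r_t=4^{m+1}\sum_{P\subseteq[2m]}\gamma_Ps_t^P .
\end{equation}

\begin{lemma}[Energy Bound]\label{lem:energy}
We have $\omega_t^P\in[0,1]$, and
\[
U:=\sum_{Q\subseteq[2m]}\frac1{b_Q}\sum_tE_t^Q\ \le\ 2^{O(k)}\,\frac{T\lambda}{\ell}+\sum_tg_tr_t .
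\]
\end{lemma}

The number $r_t$ does not depend on $x$ and is known before $g_t$. The learner can therefore cancel the last sum by adding a multiple of $r_t$ to its prediction. This gives Algorithm~\ref{alg}.

\begin{algorithm}[t]
\caption{\textbf{Q}uadratic \textbf{H}ypentropy \textbf{P}rediction (QHP) for $k=2m+1$}\label{alg}
\begin{algorithmic}[1]
\Require Horizon $T\ge D$, size $n$, level $\ell$.
\State Set $\mu=\sqrt{n\ell}/(T\rho^m)$ and $\alpha=\sqrt{DT}/n$.
\State Start the heavy learners, $\textsc{Cross}(\emptyset,\mu,1)$, and $\textsc{Cross}(P,\mu_P,\omega^P)$ for all $P\subseteq[2m]$.
\For{$t=1,\dots,T$}
\State Observe $\bi_t$.
\If{round $t$ is heavy}
\State Predict with its heavy learner. Observe $g_t$ and update that learner.
\Else
\State Get $s_t$ from $\textsc{Cross}(\emptyset,\mu,1)$ and $r_t$ from \eqref{eq:params}.
\State Predict $p_t=(s_t+\mu b_\emptyset r_t)/\alpha$. Observe $g_t$ and update all $\textsc{Cross}$ routines.
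\EndIf
\EndFor
\end{algorithmic}
\end{algorithm}

\subsection{Regret Bound}

For even $k$, QHP is the learner of Lemma~\ref{lem:bal} with equal sides. For either parity, QHP outputs the projection $\hat p_t$ of its prediction $p_t$ onto $[-1,1]$. Internally it replaces $g_t$ by $0$ whenever $g_t(p_t-\hat p_t)>0$.

\begin{theorem}[Regret Bound]\label{thm:main}
For all $k\ge2$, $1\le\ell\le n/2$ and $T\ge1$, and against every adversary, QHP has
\[
\Reg\le 2^{O(k)}\sqrt{DT}=2^{O(k)}\sqrt{T\,\ell\Big(\frac n\ell\Big)^{k/2}\log\frac{\e n}{\ell}}\,.
\]
\end{theorem}

For fixed $k$, level $\ell=1$ gives $O(\sqrt{n^{k/2}T\log n})$, which matches the exponent in Proposition~\ref{prop:lb}. Level $\ell=\lfloor n/2\rfloor$ gives $O(\sqrt{nT})$.

\section{Implementation and Applications of the QHP Algorithm}\label{sec:impl}

The proofs for this section are in Appendix~\ref{app:impl}.

\subsection{Computationally Efficient Implementation}

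QHP needs only counters and eigenvalue computations. For $k=3$ and $\ell=1$, its largest matrices have side $2n^2$.

\begin{theorem}[Computational Cost]\label{thm:time}
QHP can be implemented in $(\e n/\ell)^{O(k\ell)}\operatorname{polylog}T$ time per round, at an additive cost of $O(1)$ in regret.
\end{theorem}

\subsection{Parameter-Free Implementation}

As in \citet{dgj}, a one-dimensional coin-betting learner can supply the magnitude of the prediction while the spectral learner supplies its direction.

\begin{theorem}[Parameter-Free QHP]\label{thm:pf}
There is an online tensor prediction algorithm that runs one copy of QHP and one coin-betting learner and has the following guarantee. For every tensor $W$ simultaneously, with $\tau=\|W\|_{\rm at}$,
\[
\sum_{t=1}^T\big[f_t(y_t)-f_t(W(\bi_t))\big]\le2^{O(k)}\tau\sqrt{DT}+O\Big(1+\tau\sqrt{T\log(2+\tau T)}\Big).
\]
If $\tau$ is instead a known upper bound on $\|W\|_{\rm at}$, the second term can be dropped.
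\end{theorem}

\subsection{Local Learning, Sparse Halfspaces, and Refutation}

\begin{corollary}[Online Local Learning]\label{cor:local}
With $q^k$ copies of QHP, local learning of arity $k$ with $q$ labels has regret $2^{O(k)}q^k\sqrt{DT}$. For fixed $k$ and $q$, this is $O(\sqrt{n^{k/2}T\log n})$ in polynomial time.
\end{corollary}

\begin{corollary}[Sparse Halfspaces]\label{cor:half}
Fix $k\ge2$. Consider halfspaces with integer weights and bias in $[-B,B]$, where $B\ge1$, on vectors in $\{-1,0,1\}^n$ with at most $k$ nonzero coordinates. A polynomial-time online learner has expected zero-one regret $O(\log(2B)\sqrt{n^{k/2}T\log n})$. Under any distribution, $O(n^{k/2}\log n\,\log^2(2B)/\varepsilon^2)$ samples suffice for expected excess error $\varepsilon$.
\end{corollary}

For $k=3$ and $\log B=\operatorname{polylog}n$, this is the $\widetilde O(n^{3/2}/\varepsilon^2)$ bound conjectured by \citet{dls}. Their conjecture allows arbitrary real weights, and we do not prove it in that generality.

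\begin{corollary}[Adaptive Semirandom Refutation]\label{cor:ref}
Consider $T$ constraints $\prod_az_{i_{t,a}}=g_t$ on $z\in\{\pm1\}^n$. Each $\bi_t$ may depend on all earlier constraints, and each $g_t$ is a fresh uniform sign. One pass of QHP yields an always-valid upper bound on the largest satisfiable fraction. If $T\ge C^kD/\varepsilon^2$ for a large enough absolute constant $C$, this bound is at most $\frac12+\varepsilon$ with probability at least $1-\e^{-D/2}$.
\end{corollary}

\section{Conclusion and Future Research}

For every fixed order, an efficient learner facing adaptively chosen entries attains regret $\widetilde O(\sqrt{n^{k/2}T})$. Under the noisy $k$-XOR assumption, no smaller exponent of $n$ is possible. The proof squares away one mode, learns the resulting quadratic form over a nuclear-norm ball, and controls the variance with further copies of the same learner. Three questions remain: halfspaces with unbounded weights, the best dependence on the number of labels for $k\ge3$, and whether the logarithm is needed at odd orders.

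\appendix
\begin{center}\LARGE Technical Appendices\end{center}

\section{Computational Lower Bound (Proposition~\ref{prop:lb})}\label{app:lb}

\begin{proof}
Suppose such a learner exists. Take $M=\lfloor n^{k/2-\delta/2}\rfloor$ samples. Let $h$ be the largest odd integer not exceeding $T/M$, so that $h\ge T/(3M)$. For each sample $(\bi,\beta)$, present $\bi$ for $h$ rounds. Draw the $h$ gains as uniform signs conditioned on having majority $\beta$. Use $g_t=0$ in any remaining rounds. Run $T$ independent copies of the learner on this sequence, and let $Z$ be the average of their values of $\sum_tg_tp_t$.

In the null case, the nonzero gains are independent uniform signs, independent of the entries. Then $Z$ is a sum of martingale differences bounded by $1$, so $\mathbb EZ^2\le T$.

In the planted case, the hidden assignment gains $|\sum_{t\in\text{block}}g_t|$ on a block whose label was not flipped, and loses that amount otherwise. These $M$ contributions are independent, and each has variance at most $h$. By Khintchine's inequality, each has mean at least $\frac12\sqrt{h/2}$. Their sum therefore has mean at least $\sqrt{MT}/6$ and variance at most $T$. Given the sequence, the regret bound shows that the mean of $Z$ is at least this sum minus $o(\sqrt{MT})$. The conditional variance of $Z$ is at most $T^2/T=T$.

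By Chebyshev's inequality, the test $Z>\sqrt{MT}/12$ errs with probability $O(1/M)$ in both cases. This contradicts Assumption~\ref{ass} with $\delta/2$ in place of $\delta$.

For local learning with labels $\pm1$, use the payoff $c_t(j_1,\dots,j_k)=g_t\prod_aj_a$. Let $p_t$ be the expected product of the learner's labels. The argument is unchanged.
\end{proof}

\section{Omitted Proofs for Quadratic Hypentropy Prediction}\label{app:main}

\subsection{Spectral Step (Lemma~\ref{lem:spec})}

The function $\Psi$ is convex, is monotone in the semidefinite order, and is at least the largest eigenvalue of its argument. We also use the theorem of \citet{lieb}: for every symmetric $H$, the map $X\mapsto\tr\exp(H+\log X)$ is concave on positive definite matrices.

\begin{proof}[Proof of Lemma~\ref{lem:spec}]
Let $H=Y_{t-1}-\frac{\eta^2}{2}\bar A_t^2$. Lieb's theorem and the scalar inequality $\log\cosh y\le y^2/2$ give
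\[
\tfrac12\tr\exp(H+\eta\bar A_t)+\tfrac12\tr\exp(H-\eta\bar A_t)
\le\tr\exp\big(H+\log\cosh(\eta\bar A_t)\big)\le\tr\exp Y_{t-1}.
\]
By concavity of the logarithm, $\frac12\Psi(Y_t(1))+\frac12\Psi(Y_t(-1))\le\Psi(Y_{t-1})$. The map $g\mapsto\Psi(Y_t(g))$ is convex, so
\[
\Psi(Y_t)\le\tfrac{1+g_t}{2}\Psi(Y_t(1))+\tfrac{1-g_t}{2}\Psi(Y_t(-1))\le\Psi(Y_{t-1})+\eta g_ts_t .
\]
Let $Y$ be the final iterate, and let $w=(u,v)/\sqrt2$, a unit vector. Then
\[
\eta\sum_tg_tu^\T A_tv-\frac{\eta^2}{4}\sum_t\big(\|A_tv\|^2+\|A_t^\T u\|^2\big)
=w^\T Yw\le\Psi(Y)\le\log d+\eta\sum_tg_ts_t .\qedhere
\]
\end{proof}

\subsection{Kikuchi Lift (Lemmas~\ref{lem:mode} and~\ref{lem:bal})}

\begin{proof}[Proof of Lemma~\ref{lem:mode}]
Let $N_+=\binom n\ell$ and $N_-=\binom n{\ell-1}$. The matrix $K_i$ has $\binom{n-1}{\ell-1}=\rho N_+=\sigma N_-$ nonzero entries. Each contributes $z_i/\sqrt{\rho\sigma N_+N_-}$ to $(z^+)^\T K_iz^-$, which proves the first claim. Next,
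\[
(z_iK_iz^-)(S)=\frac{z_S\,\mathbf 1[i\in S]}{\rho\sqrt{N_+}},\qquad
(z_iK_i^\T z^+)(S')=\frac{z_{S'}\,\mathbf 1[i\notin S']}{\sigma\sqrt{N_-}} .
\]
The two Gram matrices thus have entries $\Pr[i,j\in S]/\rho^2$ and $\Pr[i,j\notin S']/\sigma^2$, where $S$ and $S'$ are uniform.

The first has diagonal $1/\rho$ and off-diagonal entries $\theta=\frac{\ell-1}{\rho(n-1)}\in[0,1]$. It equals $(\rho^{-1}-\theta)I+\theta J\preceq\rho^{-1}I+J$.

The second has diagonal $1/\sigma\le2$ and off-diagonal entries $\theta'=\frac{n-\ell}{\sigma(n-1)}\in[0,1]$. Since $\sigma^{-1}-\theta'=\frac{\ell-1}{\sigma(n-1)}\le2\rho\le1$, it is $\preceq I+J$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:bal}]
Norms multiply under tensor products, so Lemma~\ref{lem:mode} gives
\begin{equation}\label{eq:norms}
\|A(\bi)v\|^2\le2^{|\cR|}\prod_{a\in\cL}\frac{n_a}{\ell},\qquad
\|A(\bi)^\T u\|^2\le2^{|\cL|}\prod_{a\in\cR}\frac{n_a}{\ell}.
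\end{equation}
By Lemma~\ref{lem:spec}, the regret is at most $(\log d)/\eta+\eta VT/2=\sqrt{2VT\log d}$. The numbers of rows and of columns are each at most $\prod_a\binom{n_a}{\ell}\le\prod_a(\e n_a/\ell)^\ell$.
\end{proof}

\subsection{Cross Terms (Lemma~\ref{lem:cross})}

\begin{proof}
Fix $Q$, and drop it from the superscripts of $A$, $B$ and $G$. Let $u,v$ be the unit vectors in \eqref{eq:lift} for the sides $\cL\setminus Q$ and $\cR\setminus Q$. Write $m_1=|\cL\setminus Q|$ and $m_2=|\cR\setminus Q|$, so that $m_1+m_2=2m-|Q|$. Let $\chi'_t=u^\T A_tv\in\{\pm1\}$.

\emph{Step 1: the comparator.} Rounds in one $Q$-fiber agree on the modes $Q\cup\{k\}$. Hence $\chi_t\chi'_t$ is a constant sign on each fiber, and
\[
(u\otimes v)^\T G_t(v\otimes u)=(u^\T A_tv)(u^\T B_tv)=\chi'_t\sum_{t'\in F_t^Q,\ t'<t}g_{t'}\chi'_{t'}=\chi_tS_t^Q .
\]
The two variance terms at this comparator are
\begin{equation}\label{eq:var}
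\|G_t(v\otimes u)\|^2=\|A_tv\|^2\,\|B_t^\T u\|^2,\qquad
\|G_t^\T(u\otimes v)\|^2=\|A_t^\T u\|^2\,\|B_tv\|^2 .
\end{equation}

\emph{Step 2: the variance is an energy.} We have
\[
B_tv=\sum_{t'\in F_t^Q,\ t'<t}(g_{t'}\chi'_{t'})\,(\chi'_{t'}A_{t'}v).
\]
Each vector $\chi'_{t'}A_{t'}v$ is a tensor product of vectors from Lemma~\ref{lem:mode}. Its factors come from the first family on $\cL\setminus Q$ and from the second family on $\cR\setminus Q$.

For a tuple $\bm j$ indexed by $[2m]\setminus Q$, let $\xi(\bm j)$ be the sum of $g_{t'}\chi'_{t'}$ over the rounds $t'<t$ of $F_t^Q$ whose entries restrict to $\bm j$. Then $\|B_tv\|^2$ is the quadratic form at $\xi$ of the tensor product of the Gram matrices. Tensor products preserve the semidefinite order on positive semidefinite matrices, so
\[
\|B_tv\|^2\le\xi^\T\Big[\bigotimes_{a\in\cL\setminus Q}(\rho^{-1}I+J)\otimes\bigotimes_{a\in\cR\setminus Q}(I+J)\Big]\xi .
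\]
Expand the product, and index its terms by the sets $P\supseteq Q$. The term for $P$ takes $I$ on the modes of $P\setminus Q$ and $J$ on the others. Its quadratic form sums $\xi$ over the modes outside $P$, squares the result, and then sums over the modes of $P\setminus Q$. The constant sign $\chi_{t'}\chi'_{t'}$ disappears on squaring. Therefore
\[
\|B_tv\|^2\le\sum_{P\supseteq Q}\rho^{-|(P\setminus Q)\cap\cL|}\sum_{P\text{-fibers }F\subseteq F_t^Q}S_t(F)^2 .
\]
Now $|(P\setminus Q)\cap\cL|=m_1-|\cL\setminus P|$, and $|\cL\setminus P|\ge\max\{m-|P|,0\}$. The coefficient of $P$ is thus at most $\rho^{-m_1}\gamma_P$. We obtain
\[
\|B_tv\|^2\le\rho^{-m_1}E_t^Q,\qquad\text{and by symmetry}\qquad\|B_t^\T u\|^2\le\rho^{-m_2}E_t^Q .
\]

\emph{Step 3: the spectral step.} By \eqref{eq:norms}, $\|A_tv\|^2\le2^m\rho^{-m_1}$ and $\|A_t^\T u\|^2\le2^m\rho^{-m_2}$. Each term of \eqref{eq:var} is then at most $2^m\rho^{-(2m-|Q|)}E_t^Q$. Multiplying $G_t$ by $\omega_t\in[0,1]$ does not increase these terms. Moreover, $\log d\le1+4m\lambda\le2k\lambda$. Lemma~\ref{lem:spec} with $\eta=2^{1-m}\rho^{2m-|Q|}\mu$ gives the claim.
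\end{proof}

\subsection{Energy Bound (Lemma~\ref{lem:energy})}

\begin{proof}
\emph{Step 1: the quotas.} Every $Q$-fiber has at most $b_Q$ rounds:
\begin{itemize}
\item For $Q=\emptyset$, this is the definition of a slice.
\item For $1\le|Q|\le m$, the $Q$-pattern of a light round has fewer than $b_Q$ earlier occurrences.
\item For $|Q|>m$, choose $Q'\subseteq Q$ of size $2m-|Q|<m$. The fiber lies inside a $Q'$-fiber, and $b_{Q'}\le b_Q$.
\end{itemize}
In particular $c_t^Q\le b_Q$, so $\omega_t^P\in[0,1]$.

Since $T\ge D\ge\ell\rho^{-m}\ge n$, each ceiling in the definition of the quotas at most doubles its argument. Also, $\gamma_P^2\rho^{-(2m-|P|)}=\rho^{-\min\{|P|,\,2m-|P|\}}$. Hence
\begin{equation}\label{eq:quota}
b_\emptyset\le\frac{2T}{n},\qquad
\frac{\gamma_P^2\,b_P}{\rho^{2m-|P|}}\le\frac{2T}{\ell}\quad\text{for all }P\subseteq[2m].
\end{equation}

\emph{Step 2: summation by parts.} Fix a $Q$-fiber with rounds $t_1<\dots<t_M$, where $M\le b_Q$. Let $a_j\ge0$ be its energy after its first $j$ rounds. Then $a_0=0$ and $a_{j-1}=E_{t_j}^Q$. For each $P\supseteq Q$, round $t_j$ changes the sum of exactly one $P$-fiber, so
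\[
a_j-a_{j-1}=\sum_{P\supseteq Q}\gamma_P\big(g_{t_j}^2+2g_{t_j}\chi_{t_j}S_{t_j}^P\big).
\]
Summation by parts gives
\[
\sum_{j=1}^M\Big(1-\frac j{b_Q}\Big)(a_j-a_{j-1})=\frac1{b_Q}\sum_{j=0}^{M-1}a_j+\Big(1-\frac M{b_Q}\Big)a_M\ \ge\ \frac1{b_Q}\sum_{j=1}^ME_{t_j}^Q .
\]
Sum this over all $Q$-fibers and all $Q$, and use the definition of $\omega_t^P$. This yields
\[
U\le4^m\sum_P\gamma_P\sum_t\omega_t^P\big(g_t^2+2g_t\chi_tS_t^P\big)
\le16^mT+2\cdot4^m\sum_P\gamma_P\sum_tg_t\omega_t^P\chi_tS_t^P .
\]

\emph{Step 3: closing the system.} Apply Lemma~\ref{lem:cross} to each $P$. Since $2\cdot4^m\gamma_P\mu_P=1/(2b_P)$, the energy terms add up to exactly $U/2$. The outputs add up to $\frac12\sum_tg_tr_t$. Thus
\[
U\le16^mT+\frac U2+\frac12\sum_tg_tr_t+2^{5m+3}k\lambda\sum_P\frac{\gamma_P^2\,b_P}{\rho^{2m-|P|}} .
\]
By \eqref{eq:quota}, the last term is at most $2^{O(k)}T\lambda/\ell$. Rearranging and using $\lambda\ge\ell$ completes the proof.
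\end{proof}

\subsection{Regret Bound of QHP (Theorem~\ref{thm:main})}

\begin{proof}
We may assume $T\ge D$. We first bound the regret of the unclipped predictions.

\emph{Even $k$.} Lemma~\ref{lem:bal} applies with $V=2^{k/2}\rho^{-k/2}$ and $\log d\le(k+1)\lambda$.

\emph{Odd $k$, heavy rounds.} Fix $Q$ with $1\le|Q|\le m$. The merged mode has size between $n$ and $2\ell\rho^{-|Q|}$. Give each numbered pattern the sign $\prod_{a\in Q\cup\{k\}}x^{(a)}_{i_a}$, and give unused numbers arbitrary signs. On the rounds assigned to $Q$, the comparator $\chi_x$ is then a rank-one sign tensor in the new modes. The numbering is adaptive, but Lemma~\ref{lem:bal} holds for all comparators at once.

Here $V\le2^{m+1}\rho^{-m}$. Since $2\e\rho^{-|Q|}\le(\e/\rho)^{|Q|+1}$, we also have
\[
\log d\le1+(|Q|+1)\lambda+(2m-|Q|)\lambda\le(k+1)\lambda .
\]
There are fewer than $4^m$ heavy learners. Their total regret is $2^{O(k)}\sqrt{\lambda\rho^{-m}T}\le2^{O(k)}\sqrt{DT}$.

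\emph{Odd $k$, light rounds.} There are at most $n+T/b_\emptyset\le2n$ slices. Apply $y\le\frac\alpha2+\frac{y^2}{2\alpha}$ to the final sum of each slice, and expand the squares:
\begin{equation}\label{eq:cs}
\sum_tg_t\chi_t\le n\alpha+\frac{T}{2\alpha}+\frac1\alpha\sum_tg_t\chi_tS_t^\emptyset .
\end{equation}
Energies are nonnegative, so $\sum_tE_t^\emptyset\le b_\emptyset U$. Lemmas~\ref{lem:cross} and~\ref{lem:energy} give
\[
\sum_tg_t\chi_tS_t^\emptyset\le\sum_tg_t(s_t+\mu b_\emptyset r_t)+\frac{2^mk\lambda}{\mu\rho^{2m}}+2^{O(k)}\mu b_\emptyset\frac{T\lambda}{\ell}.
\]
Recall that $\mu=\sqrt{n\ell}/(T\rho^m)$, and note that $\lambda/(\rho^m\sqrt{n\ell})=D/n$. Together with \eqref{eq:quota}, this shows
\[
\frac{\lambda}{\mu\rho^{2m}}=\frac{DT}{n},\qquad \mu b_\emptyset\frac{T\lambda}{\ell}\le\frac{2DT}{n}.
\]
Substitute into \eqref{eq:cs}, and use $D\ge n$ and $\alpha=\sqrt{DT}/n$. We obtain
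\[
\sum_tg_t(\chi_t-p_t)\le n\alpha+2^{O(k)}\frac{DT}{n\alpha}=2^{O(k)}\sqrt{DT}.
\]

\emph{Clipping.} Let $\tilde g_t$ be the gain used internally. If $g_t(p_t-\hat p_t)>0$, then $\hat p_t=\operatorname{sign}(g_t)$ and $\tilde g_t=0$. In that case $g_t(\chi_t-\hat p_t)\le0=\tilde g_t(\chi_t-p_t)$. Otherwise $\tilde g_t=g_t$, and $g_t(\chi_t-\hat p_t)\le g_t(\chi_t-p_t)$. So the clipped regret is at most the unclipped regret on the gains $\tilde g_t$, which we have just bounded.
\end{proof}

\section{Implementation and Applications of QHP}\label{app:impl}

Below, $R=2^{O(k)}\sqrt{DT}$ denotes the bound of Theorem~\ref{thm:main}. By linearity, it holds against every tensor in the unit ball of $\|\cdot\|_{\rm at}$.

\subsection{Computational Cost (Theorem~\ref{thm:time})}

\begin{proof}
There are $2^{O(k)}$ copies of $\textsc{Spec}$, and each has dimension at most $N=(\e n/\ell)^{2k\ell}$. In each round, the algorithm updates $2^{O(k)}$ counters and fiber matrices. It also evaluates $\Psi$ twice per active copy.

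All matrix entries and all multipliers of $\Psi$ are bounded by $\operatorname{poly}(N,T)$. The function $\Psi$ is $1$-Lipschitz in the spectral norm. Entries and eigenvalues accurate to $1/\operatorname{poly}(N,T)$ therefore give $p_t$ to within $1/T$, in time $\operatorname{poly}(N,\log T)$. Rounding the gains to multiples of $1/T$ changes the regret by $O(1)$. The internal state depends on past predictions only through the gains, which the analysis allows to be arbitrary. So the prediction errors add at most $1$ in total.
\end{proof}

\subsection{Parameter-Free Implementation (Theorem~\ref{thm:pf})}

\begin{proof}
We use the following guarantee of \citet{op}. For any sequence $h_t\in[-1,1]$, their Krichevsky--Trofimov bettor chooses $\tau_t\in\mathbb R$ before seeing $h_t$ and ensures, for all $\tau\ge0$,
\[
\sum_th_t(\tau-\tau_t)=O\big(1+\tau\sqrt{T\log(2+\tau T)}\big).
\]
Predict $y_t=\tau_t\hat p_t$. Let $-g_t$ be a subgradient of $f_t$ at $y_t$. Pass $g_t$ to QHP and $h_t=g_t\hat p_t$ to the bettor. If $\|W\|_{\rm at}\le\tau$, convexity gives
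\[
\sum_t\big[f_t(y_t)-f_t(W(\bi_t))\big]\le\sum_tg_t\big(W(\bi_t)-\tau\hat p_t\big)+\sum_th_t(\tau-\tau_t).
\]
The first sum is at most $\tau R$. If $\tau$ is known, take $\tau_t=\tau$ instead.
\end{proof}

\subsection{Applications (Corollaries~\ref{cor:local}--\ref{cor:ref})}

\begin{proof}[Proof of Corollary~\ref{cor:local}]
Run one copy of QHP for each $\bm j\in[q]^k$, and collect the outputs in a vector $w_t$. Play a point $\pi_t$ of the simplex $\Delta$ that is nearest to $w_t$ in $\ell_1$. The function
\[
\Phi_t(w)=\langle c_t,w\rangle-\operatorname{dist}_{\ell_1}(w,\Delta)
\]
is concave and equals the expected payoff on $\Delta$. It also satisfies $\Phi_t(w_t)\le\langle c_t,\pi_t\rangle$. Its supergradients have entries in $[-2,2]$. Pass half of a supergradient at $w_t$ to the copies, one coordinate each.

A labeling $z$ corresponds to the point of $\Delta$ whose coordinate $\bm j$ is $\prod_a\mathbf 1[z(i_{t,a})=j_a]$. As a function of $\bi_t$, each coordinate is a tensor of norm at most $1$. By concavity, the regret is at most $2q^kR$.
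\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:half}]
Encode an instance as a $k$-tuple over $2n+1$ symbols, namely the signed coordinates and a blank. A halfspace then becomes
\[
W(\bi)=\operatorname{sign}\Big(w_0+\sum_aw(i_a)\Big),
\]
where $w_0$ and all $w(i)$ are integers in $[-B,B]$.

The argument of the sign is determined by its residue modulo $M=2(k+1)B+1$. On $\mathbb Z_M$, the sign function is twice the indicator of an interval, minus one. Its Fourier coefficient at frequency $j$ has modulus at most $1/|j|$ for $0<|j|\le M/2$. So its Fourier coefficients have total modulus $O(\log M)$.

Each character is a unit scalar times a product of $k$ unit-modulus factors, one per mode. Splitting each factor into real and imaginary parts gives $\|W\|_{\rm at}=O(2^k\log M)$.

Apply Theorem~\ref{thm:pf} with this known bound, $\ell=1$ and the absolute loss to the label. Clip the prediction to $[-1,1]$, which does not increase the loss, and output a random sign with that mean. The mistake probability is half the absolute loss. This proves the regret bound. For i.i.d.\ data, output the predictor of a uniformly random round.
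\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:ref}]
Feed the constraints to QHP in order. By Theorem~\ref{thm:main}, every assignment satisfies at most a fraction
\[
\frac12+\frac1{2T}\Big(R+\sum_tg_t\hat p_t\Big)
\]
of them, whatever the signs are. For fresh uniform signs, $\sum_tg_t\hat p_t$ is a martingale with increments bounded by $1$. By Azuma's inequality, it exceeds $\sqrt{DT}$ with probability at most $\e^{-D/2}$. Outside this event, the fraction above is at most $\frac12+2^{O(k)}\sqrt{D/T}$.
\end{proof}

\end{document}
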